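# A SHORT PROOF OF UNIFORM CONVERGENCE FOR DECONVOLUTION ESTIMATORS IN PANEL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz and Markatou proposed nonparametric estimators of the densities of the two error components in a panel regression and stated their uniform rates of convergence. This paper gives a short, elementary proof of those rates and removes one term from each. Their theorem is false as printed, and its bandwidth conditions need two amendments. Counterexamples show that neither can be omitted. The amendments change nothing when the transitory error has a finite moment of some positive order and an eventually decreasing characteristic function. For every other distribution that the original theorem allows, the amended conditions hold if the bandwidths decrease slowly enough. The proof uses a pointwise variance bound and, for the permanent component only, one application of Hoeffding's inequality.

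JEL Classification: C13, C14, C23

## 1. Introduction

The error in a linear panel model is often the sum of a permanent component U and a transitory component ε. Horowitz and Markatou (1993), hereafter HM, estimate the densities of both by Fourier inversion. Their main result, Theorem 1, gives uniform rates of convergence. Its proof seeks uniform rates for two empirical characteristic functions from a theorem of Pollard (1984). It then carries these rates through a square root and a quotient, using five lemmas in all.

This paper shows that no uniform rate for an empirical characteristic function is needed. Fourier inversion requires only the *integrated* error, which the variance at each point controls. That settles the density of ε. For the density of U, one must also keep a denominator away from zero, and a crude one-sided bound suffices.

HM's theorem cannot be proved word for word, because it is false. Its bounds use the value of the characteristic function of ε at the end of an interval where they should use the minimum over the interval. Also, if ε has no finite moment of any positive order, the bandwidth for U may need a further restriction. Theorem 1 below makes these two amendments, and Theorems 2 and 3 show that neither can be omitted. The estimators are unchanged, and no distribution allowed by HM is excluded.

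Later work on related estimators also relies on empirical process theory. Neumann and Reiß (2009, Theorem 4.1) prove a weighted maximal inequality for the empirical characteristic function under a moment condition. Dattner, Reiß and Trabs (2016), Kato and Sasaki (2017), and Kurisu and Otsu (2022) use uniform bounds of this kind. The first two of these papers obtain sharper rates than HM's when the error's characteristic function decays polynomially. Repairing HM's proof with the Neumann–Reiß inequality would retain its chain of lemmas and require moments of both U and ε. The proof below uses no such inequality and no condition on the tails of U.

The individual devices used here are not new. Bounding a supremum by an integrated Fourier error goes back to Parzen (1962). Truncation followed by an exponential inequality on a grid is classical for empirical characteristic functions; see Csörgő and Totik (1983). Shah and Song (2018) use a grid for a square-root estimator like HM's. Delaigle, Hall and Meister (2008, Section 5.2) work on an event where the estimated denominator exceeds a fixed fraction of the true one. The contribution here is to reduce HM's theorem to these devices and to supply the counterexamples.

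Section 2 gives the model and explains the gap in the original proof. Section 3 states the results, and Section 4 concludes. Part A.1 of the appendix contains the entire proof of Theorem 1. Parts A.2 and A.3 contain the counterexamples, on which that proof does not depend.

## 2. The Model and a Difficulty

### a. The Model

The data satisfy

$$Y_{jt}=\beta'X_{jt}+U_j+\varepsilon_{jt};\qquad j=1,\dots,n;\quad t=1,\dots,T. \tag{2.1}$$

The $U_j$ are i.i.d., the $\varepsilon_{jt}$ are i.i.d., and the two families are independent. Limits are taken as $n\to\infty$ with $T\ge2$ fixed.

Put $\nu_{jt}=U_j+\varepsilon_{jt}$ and, for $t\ge2$, $\eta_{jt}=\varepsilon_{jt}-\varepsilon_{j1}$. Write $f_V$ and $h_V$ for the density and characteristic function of a random variable $V$. When $h_\varepsilon$ is real,

$$h_\eta=h_\varepsilon^2,\qquad h_\nu=h_Uh_\varepsilon. \tag{2.2}$$

### b. A Difficulty

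Let $\tilde h_\eta$ and $\tilde h_\nu$ be the empirical characteristic functions of the $\eta_{jt}$ and the $\nu_{jt}$. HM's equation (A.3) implies that $\sup_\tau|\tilde h_\eta(\tau)-h_\eta(\tau)|\to0$. However, $\tilde h_\eta$ is almost periodic, so it returns arbitrarily close to 1 at arbitrarily large $\tau$, while $h_\eta(\tau)\to0$. The supremum is therefore at least 1 for every $n$.

This phenomenon is well known (Feuerverger and Mureika, 1977). As I recall, its bearing on HM's proof is noted by Bonhomme and Robin (2010), who credit Hu and Ridder. Very heavy tails cause trouble even on a fixed interval (Csörgő, 1981). There is thus good reason to use as little uniformity in $\tau$ as possible.

## 3. The Estimators and Their Convergence

### a. Motivation

Given an estimator $b_n$ of $\beta$, form the residuals $\hat\nu_{jt}=Y_{jt}-b_n'X_{jt}$ and $\hat\eta_{jt}=\hat\nu_{jt}-\hat\nu_{j1}$. Define

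$$\hat h_\nu(\tau)=\frac1{nT}\sum_{j=1}^n\sum_{t=1}^Te^{i\tau\hat\nu_{jt}},\qquad 
\hat h_\eta(\tau)=\frac1{n(T-1)}\sum_{j=1}^n\sum_{t=2}^Te^{i\tau\hat\eta_{jt}}.$$

In view of (2.2), set $\hat h_\varepsilon=|\hat h_\eta|^{1/2}$ and $\hat h_U=\hat h_\nu/\hat h_\varepsilon$.

Throughout, $g$ is a real characteristic function with support $[-1,1]$ that is twice differentiable near 0. With bandwidths $\lambda_{n\varepsilon}$ and $\lambda_{nU}$, HM's estimators are

$$\hat f_s(z)=\frac1{2\pi}\int e^{-iz\tau}\,\hat h_s(\tau)\,g(\lambda_{ns}\tau)\,d\tau,\qquad s\in\{\varepsilon,U\}. \tag{3.1}$$

Since $|e^{-iz\tau}|=1$, the integral of $|\hat h_s-h_s|$ over $|\tau|\le1/\lambda_{ns}$ bounds the random part of the error for all $z$ at once.

### b. Rates of Convergence

Define

$$m_{ns}=\min_{|\tau|\le1/\lambda_{ns}}h_\varepsilon(\tau),\qquad 
A_{ns}=\frac{\log n}{n^{1/2}m_{ns}^2},\qquad 
B_{ns}=\frac1{n^{1/2}\lambda_{ns}m_{ns}^2}.$$

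The assumptions are as follows.

**A1.** The densities $f_U$ and $f_\varepsilon$ exist and have two bounded, continuous derivatives. The density $f_\varepsilon$ is even, and $h_\varepsilon>0$ everywhere.

**A2.** The $X_{jt}$ lie in a fixed bounded set.

**A3.** $b_n-\beta=O_p(n^{-1/2})$.

**A4.** For $s\in\{\varepsilon,U\}$: $\lambda_{ns}\to0$, $B_{ns}/\lambda_{ns}\to0$, and $A_{ns}/\lambda_{ns}=O(1)$.

**A5.** $P\{|\varepsilon|>\exp(nm_{nU}^4/16)\}=o(m_{nU}^2)$.

**Theorem 1:** *Under A1–A4,*

$$\sup_z|\hat f_\varepsilon(z)-f_\varepsilon(z)|=O(\lambda_{n\varepsilon}^2)+O_p(m_{n\varepsilon}B_{n\varepsilon}/\lambda_{n\varepsilon}). \tag{3.2}$$

*If A5 also holds, then $\hat f_U$ is well defined with probability tending to 1, and*

$$\sup_z|\hat f_U(z)-f_U(z)|=O(\lambda_{nU}^2)+O_p(B_{nU}/\lambda_{nU}). \tag{3.3}$$

HM assume A1–A4 with $h_\varepsilon(1/\lambda_{ns})$ in place of $m_{ns}$. With the same substitution, they assert for both values of $s$ that

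$$\sup_z|\hat f_s(z)-f_s(z)|=O_p(\lambda_{ns}^2)+O_p(B_{ns}/\lambda_{ns})+o_p[(A_{ns}/\lambda_{ns})^{1/2}]. \tag{3.4}$$

Theorem 1 removes the last term and, for $\varepsilon$, gains the factor $m_{n\varepsilon}\to0$.

The first amendment is the use of $m_{ns}$. HM's Lemma 4 tacitly treats the endpoint value as the minimum. The two agree for large $n$ whenever $h_\varepsilon$ is eventually nonincreasing, because $h_\varepsilon$ is continuous, positive and tends to 0. This covers all of HM's examples: the normal, the Cauchy and their scale mixtures.

The second amendment is A5. It follows from A4 if $E|\varepsilon|^\delta<\infty$ for some $\delta>0$. Indeed, A4 gives $nm_{nU}^4/\log n\to\infty$, so by Markov's inequality the probability in A5 is $o(1/n)=o(m_{nU}^2)$. Thus Theorem 1 contains HM's statement, for all of their bandwidths, when $\varepsilon$ has such a moment and $h_\varepsilon$ is eventually nonincreasing. For example, if $\varepsilon\sim N(0,\sigma^2)$ and $\lambda_{ns}=c(\log n)^{-1/2}$ with $c^2>2\sigma^2$, both errors are $O_p(1/\log n)$.

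For any distribution satisfying A1, conditions A4 and A5 hold if the bandwidths tend to 0 slowly enough. To see this, consider $A_{ns}/\lambda_{ns}$, $B_{ns}/\lambda_{ns}$, and the probability in A5 divided by $m_{nU}^2$. Each is nonincreasing in the bandwidth and tends to 0 when the bandwidth is held fixed.

### c. The Need for the Amendments

**Theorem 2:** *Let $g\ge0$. There are a model and bandwidths such that A1–A3 hold, $E|\varepsilon|^\delta<\infty$ for some $\delta>0$, and A4–A5 hold with $h_\varepsilon(1/\lambda_{ns})$ in place of $m_{ns}$, but HM's assertion (3.4) fails for both $s=\varepsilon$ and $s=U$.*

**Theorem 3:** *There are a model, an estimator $b_n$ and bandwidths that satisfy A1–A4, in both HM's form and the present one, with the following property. For infinitely many $n$, the integrand defining $\hat f_U$ is not integrable with probability at least 1/2.*

The estimator $b_n$ in Theorem 3 is contrived, although A3 permits it. I do not claim that A5 is the weakest possible condition, or that it is needed for every choice of $b_n$.

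## 4. Conclusions

Under A1–A4, the rate for the transitory component follows from a variance bound and the identity for a difference of squares. The rate for the permanent component requires in addition a lower bound on one denominator, which A5 and Hoeffding's inequality supply. The two differences from HM's hypotheses are not artifacts of this argument, since the conclusion can fail without either one.

## APPENDIX: PROOFS OF THEOREMS

Fix $s\in\{\varepsilon,U\}$, drop the subscripts from $\lambda_{ns}$, $m_{ns}$, $A_{ns}$ and $B_{ns}$, and put $L=1/\lambda$. Write $\|F\|=\int_{-L}^L|F(\tau)|\,d\tau$. Note that $B/\lambda=L^2/(n^{1/2}m^2)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Convergence of the Density Estimators

By A2 and A3, the residuals differ from the true errors by $O_p(n^{-1/2})$, uniformly in $j$ and $t$. Since $|e^{ix}-e^{iy}|\le|x-y|$,

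$$\sup_{|\tau|\le L}|\hat h_V(\tau)-\tilde h_V(\tau)|=O_p(Ln^{-1/2}),\qquad V\in\{\eta,\nu\}. \tag{A.1}$$

**Lemma 1:** *Under A1–A4, $\|\hat h_V-h_V\|=O_p(L^2n^{-1/2})$ for $V\in\{\eta,\nu\}$.*

**Proof:** Grouped by individual, $\tilde h_V(\tau)$ is the mean of $n$ independent terms with modulus at most 1 and expectation $h_V(\tau)$. Its variance is at most $1/n$, so $E\|\tilde h_V-h_V\|\le2Ln^{-1/2}$. Apply Markov's inequality and add the integral of (A.1). Q.E.D.

The next lemma is needed only for $\hat f_U$. It uses Hoeffding's (1963) inequality: if $D$ is the mean of $n$ independent variables in $[-1,1]$, then $P(D\le ED-x)\le e^{-nx^2/2}$ for $x>0$.

**Lemma 2:** *Let $s=U$. Under A1–A5, $\min_{|\tau|\le L}\hat h_\varepsilon(\tau)\ge m/2$ with probability tending to 1.*

**Proof:** Let $R=2\exp(nm^4/16)$ and $q=P(|\eta|>R)$. By A5, $q=o(m^2)$. Let $D(\tau)$ be the average over $j$ and $t\ge 2$ of $\cos(\tau\eta_{jt})1\{|\eta_{jt}|\le R\}$. Then $D$ is $R$-Lipschitz, and $ED(\tau)\ge m^2-q$ on $[-L,L]$.

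Group by individual and apply Hoeffding's inequality, with $x=m^2/2$, at each multiple of $1/(nR)$ in $[-L,L]$. There are at most $3nRL$ such points. Hence $D\ge m^2/2-q-1/n$ throughout $[-L,L]$, except with probability at most

$$3nRL\,e^{-nm^4/8}=6nL\,e^{-nm^4/16}.$$

This tends to 0, because $A/\lambda=O(1)$ gives $nm^4\ge c(L\log n)^2$.

By Markov's inequality, the truncation removes a fraction $O_p(q)$ of the terms. So (A.1) gives, uniformly on $[-L,L]$ and outside the exceptional event,

$$\hat h_\varepsilon^2\ \ge\ \operatorname{Re}\hat h_\eta\ \ge\ m^2/2-O_p(q+Ln^{-1/2}).$$

The last term is $o_p(m^2)$, since $Ln^{-1/2}=Bm^2$ and $B\to0$. Q.E.D.

**Proof of Theorem 1:** Let $\zeta$ have characteristic function $g$. It is symmetric because $g$ is real, and has finite variance because $g''(0)$ exists. If $\hat h_s$ is replaced by $h_s$ in (3.1), Fourier inversion gives $Ef_s(z-\lambda\zeta)$. By Taylor's theorem, this is within $\frac12\lambda^2E\zeta^2\sup|f_s''|$ of $f_s(z)$. Since $|g|\le1$,

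$$\sup_z|\hat f_s(z)-f_s(z)|\le C\lambda^2+\|\hat h_s-h_s\|. \tag{A.2}$$

By (2.2),

$$\hat h_\varepsilon-h_\varepsilon=\frac{|\hat h_\eta|-h_\eta}{\hat h_\varepsilon+h_\varepsilon},\qquad 
\hat h_U-h_U=\frac{(\hat h_\nu-h_\nu)-h_U(\hat h_\varepsilon-h_\varepsilon)}{\hat h_\varepsilon}.$$

The first denominator is at least $m$ on $[-L,L]$. For either bandwidth, Lemma 1 therefore gives

$$\|\hat h_\varepsilon-h_\varepsilon\|\le\|\hat h_\eta-h_\eta\|/m=O_p(mB/\lambda).$$

For $s=U$, the second denominator is at least $m/2$ on the event in Lemma 2. On that event,

$$\|\hat h_U-h_U\|\le(2/m)\big(\|\hat h_\nu-h_\nu\|+\|\hat h_\varepsilon-h_\varepsilon\|\big)=O_p(B/\lambda).$$

Substituting these two bounds into (A.2) gives (3.2) and (3.3). Q.E.D.

### A.2 Proof of Theorem 2

The example makes $h_\varepsilon$ negligible outside narrow spikes and puts $L$ on a spike.

*The model.* Take $T=2$, $b_n=\beta$ and $h_U(\tau)=(1+\tau^2)^{-2}$. Let $\phi$ be the standard normal density and $\gamma(\tau)=e^{-\tau^2/2}$. With a normalizing constant $c_0$, put

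$$f_\varepsilon(z)=c_0\Big[\phi(z)+\sum_{k\ge1}2^{-k/10}\,4^{-k}\phi(4^{-k}z)(1+\cos2^kz)\Big].$$

Then

$$h_\varepsilon(\tau)=c_0\Big[\gamma(\tau)+\sum_{k\ge1}2^{-k/10}\big\{\gamma(4^k\tau)+\tfrac12\gamma(4^k(\tau-2^k))+\tfrac12\gamma(4^k(\tau+2^k))\big\}\Big]>0.$$

The $k$th term of $f_\varepsilon$ and its first two derivatives are uniformly $O(2^{-k/10})$, and $\tau^2h_U$ is integrable. So A1 holds. Also $E|\varepsilon|^\delta<\infty$ for $\delta<1/20$.

For both estimators, let $L$ be the largest power of 2 not exceeding $n^{1/6}$. Then $h_\varepsilon(L)\ge cL^{-1/10}$. With HM's definitions, $B/\lambda=O(L^{-4/5})$ and $A/\lambda=O(L^{-9/5}\log n)$. Thus the endpoint form of A4 holds, and that of A5 follows from the moment bound. Assertion (3.4) would make both errors $O_p(L^{-4/5})$.

For $r_n=C(\log n)^{1/2}$ with $C$ large, $h_\varepsilon\le1/n$ outside

$$H=[-r_n,r_n]\ \cup\ \bigcup_{k\ge1}\{\tau:\ ||\tau|-2^k|\le4^{-k}r_n\}.$$

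This set has measure $O(r_n)$.

*A negative moment.* Uniformly over $|\tau|\ge1$,

$$E\,\hat h_\varepsilon(\tau)^{-4/3}\le Cn^{1/3}. \tag{A.3}$$

To see this, note that $f_\varepsilon$ is at most a constant times a mixture of normal densities with variances at least 1. So $\tau\varepsilon$, and hence $\tau\eta$, has a uniformly bounded density modulo $2\pi$. It follows that $\operatorname{Var}(\cos\tau\eta)\ge c$, and that $E|w+e^{i\tau\eta}|^{-2/3}\le C(1+|w|)^{-2/3}$ for all complex $w$.

Let $S=\sum_{j<n}e^{i\tau\eta_{j2}}$. By the Berry–Esseen theorem, the distribution function of $\operatorname{Re}S$ is within $Cn^{-1/2}$ of the normal one with the same mean and variance. Hence $P(1+|S|\le r)\le Crn^{-1/2}$ for all $r>0$. Conditioning on $S$ gives

$$E|n\hat h_\eta(\tau)|^{-2/3}\le CE(1+|S|)^{-2/3}\le Cn^{-1/3},$$

which is (A.3).

*Failure for ε.* Choose $a>0$ with $g\ge1/2$ on $[-a,a]$, and let $G=[-aL,aL]\setminus H$. By Jensen's inequality and (A.3), the average of $\hat h_\varepsilon$ over $G$ has reciprocal $O_p(n^{1/4})$. Therefore $(\int_G\hat h_\varepsilon)^{-1}=O_p(L^{1/2})$.

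On $H$, use $E|\hat h_\varepsilon-h_\varepsilon|\le E|\hat h_\eta-h_\eta|^{1/2}\le n^{-1/4}$. Since $g\ge0$ and the smoothing bias is $O(L^{-2})$,

$$2\pi[\hat f_\varepsilon(0)-f_\varepsilon(0)]\ge\tfrac12\int_G\hat h_\varepsilon-2L/n-O_p(r_nn^{-1/4})-O(L^{-2}).$$

The subtracted terms are $o_p(1/L)$. Thus $L^{4/5}[\hat f_\varepsilon(0)-f_\varepsilon(0)]\to\infty$ in probability.

*Failure for U.* Let $I=[3\cdot2^k,\,3\cdot2^k+1]$, where $2^k\le\log n<2^{k+1}$. For large $n$, $I$ is disjoint from $H$. On $I$, therefore, $|h_\nu|\le1/n$ and $E|\hat h_\nu|^4\le Cn^{-2}$. Hölder's inequality and (A.3) give $E|\hat h_U|\le Cn^{-1/4}$ there.

Let $\psi$ be the translate to $I$ of a fixed smooth probability density supported in $[0,1]$. The $L^1$ norm of its Fourier transform is finite and independent of $n$. Whenever $\hat f_U$ is defined, Fourier inversion and Fubini's theorem give

$$C\sup_z|\hat f_U(z)-f_U(z)|\ge\Big|\int\psi(\tau)[h_U(\tau)-\hat h_U(\tau)g(\lambda\tau)]\,d\tau\Big|\ge c(\log n)^{-4}-O_p(n^{-1/4}).$$

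So this error is not $O_p(L^{-4/5})$ either. Q.E.D.

### A.3 Proof of Theorem 3

In this example, rare and very large errors allow $\hat h_\eta$ to have a double zero.

*The model.* Take $T=2$, $\beta=0\in\mathbb R^4$, $U\sim N(0,1/2)$ and $\lambda=(\log n)^{-1/4}$. Let $X_{j1}=0$, and let $X_{j2}=X_j$ be i.i.d. uniform on $[0,1]^4$, independently of the errors.

Let $Q_M$ be the equal mixture of $N(M^2,M^2)$ and $N(-M^2,M^2)$. Its characteristic function is $\cos(M^2\tau)\gamma(M\tau)$. Define

$$\mu_0=N(0,1),\qquad\mu_k=(1-p_k)\mu_{k-1}+p_kQ_{M_k}.$$

The constants $M_k\ge1$, $p_k\le2^{-k-2}/n_{k-1}$ and $1=n_0<n_1<\cdots$ are chosen below. Let $\varepsilon$ have the limit law $\mu$.

Each of these laws is a symmetric mixture of normals with variances at least 1 and gives weight at least 3/4 to $N(0,1)$. Its characteristic function therefore lies between $\gamma/2$ and $\gamma$. Thus A1 and both forms of A4 hold.

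*The estimator.* Write $\hat h_V(\tau;b)$ for $\hat h_V(\tau)$ computed with coefficient $b$. Call $b$ *singular* if $|b|\le1/n$ and, for some $\tau$,

$$\hat h_\eta(\tau;b)=\partial_\tau\hat h_\eta(\tau;b)=0,\qquad|\hat h_\nu(\tau;b)g(\lambda\tau)|\ge1/n. \tag{A.4}$$

These are closed conditions on $(\tau,b)$ and the data, and they confine $(\tau,b)$ to a compact set. So the lexicographically least singular $b$, when one exists, is a measurable function of the data. Let $b_n$ be this point, or 0 if there is none. Then A3 holds.

If $b_n$ is singular, the integrand of $\hat f_U$ has modulus at least $c/|\tau'-\tau|$ at points $\tau'$ near $\tau$, so it is not integrable. The laws $\mu$ and $\mu_k$ differ in total variation by at most $\sum_{l>k}p_l\le1/(8n_k)$. Hence the corresponding laws of a sample of $n_k$ individuals differ by at most 1/4. It suffices to choose the constants so that, under $\mu_k$ and with $n=n_k$, a singular $b$ exists with probability at least 0.8.

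*Choice of $p=p_k$.* Let $h$ be the characteristic function of $\mu_{k-1}$. Since $h/h_U\to0$, there is $\tau_0>0$ such that $p=h(\tau_0)^2$ is as small as required and $(1-p)h_U(\tau_0)h(\tau_0)>2p$.

Call an error *large* if it is drawn from $Q_M$, and represent it as $\pm M^2+MZ$ with $Z$ standard normal. Then

$$\eta_{j2}=M^2a_j+Mz_j+e_j,\qquad a_j\in\{0,\pm1,\pm2\},$$

where $(a_j,z_j,e_j)$ does not depend on $M$. Let $J$ be the set of individuals with at least one large error, so that $a_j=z_j=0$ for $j\notin J$. Put $J_a=\{j\in J:a_j=a\}$ and $w=\sum_{j\notin J}e^{i\tau_0e_j}$.

*Choice of $n=n_k$.* By the law of large numbers, $w/n\to p(1-p)^2$ and $|J_{\pm1}|/n\to p(1-p)$, while every $|J_a|\to\infty$. The errors that are not large contribute to $\hat h_\nu(\tau_0;0)$ an amount tending to $(1-p)h_U(\tau_0)h(\tau_0)>2p$. The contribution of the large errors is bounded by their proportion, which tends to $p$. Also $g(\lambda\tau_0)\to1$.

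So $n$ can be fixed such that, with probability at least 0.9:

(i) every $|J_a|\ge2$, and $0<|w|/2<|J_{\pm1}|$;

(ii) the inequality in (A.4) holds for all $M$, all $|b|\le1/n$, and all $\tau$ in a random neighborhood of $\tau_0$ that does not depend on $M$.

*Choice of $M=M_k$.* Work on this event. For $j\notin J$, put $\theta_j=\tau_0e_j$. For $j\in J$, choose angles $\theta_j$, without reference to the $X_j$, so that $\sum_{j\in J_a}e^{i\theta_j}$ equals $-w/2$ for $a=\pm1$ and 0 otherwise.

Angles in arithmetic progression achieve this. As the step increases from 0 to $2\pi/|J_a|$, the modulus of the sum falls from $|J_a|$ to 0, and a rotation fixes its direction. For $a=\pm1$ the step lies in $(0,\pi)$, so the vectors $e^{i\theta_j}$, $j\in J_a$, span the plane.

Define $\Phi:\mathbb R^4\to\mathbb C^2=\mathbb R^4$ by

$$\Phi(b)=\sum_{j=1}^n(1,a_j)\exp\{i(\theta_j-\tau_0b'X_j)\}.$$

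Then $\Phi(0)=0$. The Jacobian at 0 is $-\tau_0\sum_jv_jX_j'$, where the vectors $v_j=ie^{i\theta_j}(1,a_j)$ span $\mathbb R^4$. Its determinant is a nonzero polynomial in the $X_j$, so it is almost surely nonzero.

The $z_j$, $j\in J$, are almost surely linearly independent over the rationals. By Kronecker's theorem, the line $u\mapsto(uz_j)_{j\in J}$ is then dense modulo $2\pi$. By compactness of the torus, there are $u_M$ with $|u_M|\le M^{1/2}$ such that, as $M\to\infty$,

$$(\tau_0M+u_M)z_j+\tau_0e_j\to\theta_j\pmod{2\pi},\qquad j\in J.$$

Let $\tau_M$ be a multiple of $2\pi/M^2$ nearest to $\tau_0+u_M/M$. Then $\tau_M\to\tau_0$, and $\tau_M\eta_{j2}\to\theta_j$ modulo $2\pi$ for every $j$. Consequently,

$$n\Big(\hat h_\eta(\tau_M;b),\ \frac{\partial_\tau\hat h_\eta(\tau_M;b)}{iM^2}\Big)\to\Phi(b)$$

uniformly over $|b|\le1/n$.

By Brouwer's fixed-point theorem, a zero with invertible Jacobian persists under uniformly small continuous perturbations. Together with (ii), this shows that almost surely on the event, a singular $b$ exists for all large $M$. By Fatou's lemma, some integer $M_k$ gives a singular $b$ with probability at least 0.8. Q.E.D.
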